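\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Bellman error extrapolation to complex states: a necessary and sufficient condition for uniform local convergence to analytic feedback-Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a concurrent learning-based actor-critic method for $N$-player nonzero-sum differential games with known, real analytic, control-affine dynamics and analytic costs. The basis consists of polynomials of degree at most $d$, and the Bellman errors are evaluated at finitely many preselected \emph{complex} states. Given an analytic stabilizing equilibrium and a suitable complex domain that traps its flow, two eigenvalue conditions are shown to be necessary and sufficient for the method, suitably tuned, to converge locally and exponentially, uniformly in $d$, up to an error that is exponentially small in $d$. Under these conditions the regressor rank condition need not be assumed. It holds for all time with a constant independent of $d$, and the conclusions extend to all nearby analytic games. The conditions are verified for sufficiently weak coupling on any compact subset of the region of attraction, and near the origin for a class of strongly coupled games.
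\end{abstract}

\section{Introduction}

When several controllers with different objectives act on one plant, a natural design target is a feedback-Nash equilibrium. Its value functions solve a system of coupled Hamilton-Jacobi (HJ) equations \cite{StarrHo}. These equations can rarely be solved in closed form. Actor-critic methods therefore expand the value functions in a finite basis and adjust the weights to reduce the residuals, which are called Bellman errors (BEs).

In \cite{VL}, such a method is developed for $N$-player games under a persistence of excitation (PE) condition. In \cite{KKD}, following \cite{Chowdhary,KWD}, PE is removed by using the model to evaluate the BEs at preselected points. Uniformly ultimately bounded convergence is obtained under a rank condition on a regressor that depends on the evolving actor weights. Two problems are left open in \cite{KKD}: to guarantee the rank condition in advance, and to select the basis. The problems are linked, because the ultimate bound involves the ratio of the approximation error to the smallest eigenvalue of the regressor matrix, and a larger basis can reduce both. The underlying question is whether the learned policies approach the equilibrium as the basis grows.

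For one player, convergence of approximate policy iteration is studied under additional hypotheses in results such as \cite{Beard,Meng}. In \cite{Mou}, the ellipticity supplied by a diffusion term is used to control value function approximation. In \cite{Adams}, residuals are used to bound the regret of each player in an $N$-player game, while the distance to the value function is bounded for two-player zero-sum games. Deterministic nonzero-sum games have a further difficulty. Their HJ system is generically ill-posed as a Cauchy problem \cite{BressanShen}, and the best reply map can be unstable under nonlinear perturbations even when it is stable among affine policies \cite{BressanWang}. For a scalar state, persistence of linear-quadratic (LQ) equilibria under nonlinear perturbations is established in \cite{BressanNguyen}.

This paper starts from the observation that the extrapolation points in \cite{KKD} need not be visited by the plant. If the model is analytic, they need not even be real. On a real domain, the BE contains the derivative of the critic only along the closed-loop flow, whereas the policies depend on derivatives in other directions. For a holomorphic function on a complex domain that traps the flow, the derivative along the flow controls the whole gradient. The resulting estimates do not depend on the size of the basis.

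The main result (Theorem \ref{thm:iff}) characterizes the analytic equilibria to which the method converges locally, uniformly in the degree $d$, on a given trapping domain. One condition involves only the linearization of the game at the origin. The other involves an explicit $N\times N$ matrix on the boundary of the domain. When both hold, Theorem \ref{thm:suff} solves the two problems of \cite{KKD} for the game and for all nearby analytic games: the basis and the points are fixed in advance, the rank condition holds for all time, and the policy error is $O(e^{-\gamma t}+\theta^d)$ with $\theta<1$. Existence of the equilibrium of the nearby game is part of the conclusion. Section \ref{sec:app} verifies the conditions for two classes of games. It also shows that enlarging the basis can destroy convergence when the conditions fail, and that for LQ games outside a degenerate class no uniform estimate holds in the corresponding real norm.

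Several ideas are borrowed from analysis. The boundary condition is a matrix form of the condition under which formal solutions of linear equations are shown to converge in \cite{KKS}. The fact that operators on holomorphic functions are governed by a boundary symbol belongs to the theory of Toeplitz operators \cite{Boutet}. The compactness argument for the projected equations follows \cite{Schatz}, and the passage from linear stability to nonlinear convergence follows \cite{Strang}.

\section{Problem formulation and exact solution}

Consider the system
\begin{equation}
\dot x=f(x)+\sum_{i=1}^N g_i(x)u_i,\qquad x\in\R^n,\quad u_i\in\R^{m_i},\label{eq:plant}
\end{equation}
in which player $i$ minimizes $\int_0^\infty r_i\,dt$, where $r_i\triangleq q_i(x)+\sum_j u_j^TR_{ij}u_j$. The functions $f,g_i,q_i$ are known and real analytic, $f(0)=0$, $q_i\ge0$, and $q_i(0)=0$. The matrices $R_{ij}$ are symmetric and positive semidefinite, and each $R_{ii}$ is positive definite. Let $G_{ij}\triangleq g_jR_{jj}^{-1}R_{ij}R_{jj}^{-1}g_j^T$ and $G_j\triangleq G_{jj}$. The functions $(f,q_i,G_{ij})$ are called the \emph{data} of the game.

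The product $a\cdot b\triangleq a^Tb$ is bilinear, also for complex vectors, and $M^*$ is the adjoint of a matrix or operator $M$. A holomorphic function is called real if $h(\bar z)=\overline{h(z)}$. All candidate value functions vanish at the origin together with their gradients.

A tuple $V=(V_1,\dots,V_N)$ generates the policies $u_i^V\triangleq-\frac12R_{ii}^{-1}g_i^T\nabla V_i$. The corresponding vector field and running costs are
\[
F_V\triangleq f-\frac12\sum_jG_j\nabla V_j,\qquad r_{V,i}\triangleq q_i+\frac14\sum_j\nabla V_j\cdot G_{ij}\nabla V_j .
\]
The BEs of a critic $W$ under the actor $V$ are
\[
\delta_i(V,W)\triangleq F_V\cdot\nabla W_i+r_{V,i},
\]
and the coupled HJ equations are
\begin{equation}
\delta(V,V)=0.\label{eq:HJ}
\end{equation}
Suppose that $V$ solves \eqref{eq:HJ} on an open set $D\ni0$, and that the trajectories of $F_V$ starting in $D$ remain in $D$ and tend to the origin. If every player $j\ne i$ uses $u_j^V$, then completion of squares gives $r_i+\frac{d}{dt}V_i=(u_i-u_i^V)^TR_{ii}(u_i-u_i^V)$. Hence $u^V$ is a \emph{feedback-Nash equilibrium on $D$}: no player gains from a deviation that keeps the state in $D$ and steers it to the origin.

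In the following, a \emph{reference game} is fixed, together with a real analytic solution $V^\circ$ of its HJ equations. It is assumed that $V^\circ$ is stabilizing, that is, $F\triangleq F_{V^\circ}$ has a Hurwitz Jacobian $A\triangleq F'(0)$. The flow of $F$ is denoted by $\Phi_t$. The reference game can be the game to be solved, or a simpler nearby game whose solution is known.

\section{Approximate solution}

\subsection{Extrapolation domain}

Let $O\subset\C^n$ be open, convex, and invariant under conjugation. Let $\rho:O\to\R$ be smooth and strictly plurisubharmonic (the matrix $[\partial^2\rho/\partial z_l\partial\bar z_m]$ is positive definite), with $\rho(\bar z)=\rho(z)$. Write $\Omega_c\triangleq\{\rho<c\}$ and $\partial\rho\triangleq(\partial\rho/\partial z_1,\dots,\partial\rho/\partial z_n)$.

\begin{defn}
The set $\Omega\triangleq\Omega_0$ is a \emph{trapping domain} if it is connected and contains the origin, the set $\{\rho\le c_0\}$ is compact for some $c_0>0$, the reference data and $V^\circ$ are holomorphic near that set, and
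\begin{equation}
\re(\partial\rho\cdot F)<0\quad\text{on }\{\rho=0\}.\label{eq:trap}
\end{equation}
\end{defn}

Since $\dot\rho=2\re(\partial\rho\cdot F)$, \eqref{eq:trap} states that the complexified flow enters $\Omega$ transversally. In particular, $\partial\Omega$ is smooth. After $c_0$ is reduced, every $\Omega_c$ with $0\le c\le c_0$ is also a trapping domain. Fix such a $c_0$, and let $\Omega^+\triangleq\Omega_{c_0}$ and $D\triangleq\Omega\cap\R^n$. Trapping domains are not confined to a neighborhood of the origin.

\begin{prop}\label{prop:domain}
Let $\mathcal R\subset\R^n$ be the region of attraction of the origin for $F$, within an open set where the data and $V^\circ$ are analytic. Every compact subset of $\mathcal R$ lies in a trapping domain, and $\overline{\Omega^+}$ can be taken inside any prescribed complex neighborhood of $\mathcal R$.
\end{prop}
\begin{IEEEproof}
By \cite[Theorem 4.17]{Khalil}, there is a smooth positive definite function $U$ on $\mathcal R$, with compact sublevel sets, such that $F\cdot\nabla U<0$ away from the origin. Scale $U$ so that $U<1$ on the given compact set. Select $t_1$ such that $\|\Phi_{t_1}'\|\le\frac12$ on $\{U\le2\}$, and let $P(x)\triangleq\int_0^{t_1}\Phi_t'(x)^T\Phi_t'(x)\,dt$. Outside $\{U\le\frac32\}$, interpolate $U$ and $P$ to the constants $2$ and $I$, so that both are smooth on $\R^n$. Select $L$ with $L^2P\ge2I$, and for $\tau>0$ define
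\[
\rho(x+\ii y)\triangleq U(x)+\tau^{-2}y^TP(x)y-1,\qquad O\triangleq\{|y|<L\tau\}.
\]
The set $\{\rho\le\frac14\}$ is compact and lies within distance $L\tau$ of $\{U\le\frac54\}$. The set $\Omega$ is connected, being a union of ellipsoids centered on the connected set $\{U<1\}$. On $O$, the $yy$ block of the real Hessian of $\rho$ is $2\tau^{-2}P$ and the other blocks are $O(\tau^{-1})$. Hence $\rho$ is strictly plurisubharmonic for small $\tau$.

With $y=\tau\eta$, the complexified flow is $\dot x=F(x)+O(\tau^2)$, $\dot\eta=F'(x)\eta+O(\tau^2)$. Therefore, on $\{\rho=0\}$,
\[
\dot\rho=F\cdot\nabla U+|\Phi'_{t_1}(x)\eta|^2-|\eta|^2+O(\tau^2).
\]
In the variables $(x,\eta)$ this set is compact, is independent of $\tau$, and excludes $(0,0)$. Thus \eqref{eq:trap} holds for small $\tau$.
\end{IEEEproof}

\subsection{Value function approximation}

Fix a trapping domain $\Omega$. For holomorphic functions, or tuples of them, let
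\[
|\varphi|_1\triangleq\|\nabla\varphi\|_{L^2(\Omega)},\qquad|\varphi|_{1,\infty}\triangleq\sup_\Omega|\nabla\varphi|,
\]
where $L^2(\Omega)$ refers to Lebesgue measure on $\C^n$. Let $\Pd$ be the span of the monomials of degrees $2,\dots,d$, and let $\Pi_d$ be the projection onto $\Pd$ that is orthogonal for $|\cdot|_1$. Since $\Omega$ is invariant under conjugation, Gram-Schmidt orthonormalization of the monomials gives a basis $\sigma$ of $\Pd$ with real coefficients. In this basis, $|\cdot|_1$ is the Euclidean norm of the weights. Below, $C$ denotes positive constants that do not depend on $d$.

Polynomials satisfy the inverse inequality
\begin{equation}
|\varphi|_{1,\infty}\le Cd^n|\varphi|_1,\qquad\varphi\in\Pd.\label{eq:inverse}
\end{equation}
Indeed, each point of $\overline\Omega$ lies in a closed ball of a fixed radius $r_0$ contained in $\overline\Omega$. By the maximum principle on complex lines, the supremum of a polynomial of degree at most $d$ on that ball is at most $(1-1/d)^{-d}\le4$ times its supremum on the concentric ball of radius $(1-1/d)r_0$. The mean value inequality on balls of radius $r_0/d$ then gives \eqref{eq:inverse}.

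The sets $\{\rho\le c\}$, $c\le c_0$, are polynomially convex, because $\rho$ is plurisubharmonic on a convex open set \cite[Theorems 2.7.3 and 4.3.4]{Hormander}. The Bernstein-Walsh-Siciak theorem \cite{Siciak,Plesniak} states that, for a polynomially convex compact set and an open neighborhood of it, there are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $h$ on the neighborhood is within $C\theta^d\sup|h|$, on the compact set, of a polynomial of degree at most $d$. Apply this on $\{\rho\le c/2\}$, remove the affine part of the approximant, and use the Cauchy estimates and \eqref{eq:inverse}. For each $c\in(0,c_0]$, this gives $C$ and $\theta<1$ such that
\begin{equation}
|\varphi-\Pi_d\varphi|_{1,\infty}\le C\theta^d\sup_{\Omega_c}|\varphi|\label{eq:approx}
\end{equation}
for all $\varphi$ holomorphic on $\Omega_c$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$.

\subsection{Update laws}

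The actor and the critic are $\hat V_{ai}\triangleq\sigma^T\hat W_{ai}$ and $\hat V_{ci}\triangleq\sigma^T\hat W_{ci}$, with real weights that are stacked into vectors $\hat W_a$ and $\hat W_c$. The controls applied to \eqref{eq:plant} are $\hat u_i\triangleq u_i^{\hat V_a}$. The approximate BEs are
\[
\hat\delta\triangleq\delta(\hat V_a,\hat V_c)=\Psi\hat W_c+r_{\hat V_a},\qquad\Psi\triangleq I_N\otimes(\sigma'F_{\hat V_a})^T.
\]
Let $\Lambda$ be a continuous function on $\overline\Omega$ whose values are positive definite Hermitian $N\times N$ matrices, with $\Lambda(\bar z)=\overline{\Lambda(z)}$. It is called the \emph{weighting}, and $\langle h,h'\rangle_\Lambda\triangleq\int_\Omega h'^*\Lambda h$.

For all values of the weights, the entries of $\Psi$ and $\hat\delta$ are linear combinations of entries of the data multiplied by monomials of degree at most $2d$. Hence the entries of $\Psi^*\Lambda\Psi$ and $\Psi^*\Lambda\hat\delta$ lie in a fixed space of continuous functions of dimension $O(d^{2n})$. By Tchakaloff's theorem \cite{BT}, integration on a finite-dimensional space of real integrable functions is reproduced exactly by a formula with positive masses and no more nodes than the dimension. Select such points $z_k\in\overline\Omega$ and masses $w_k>0$, $k=1,\dots,M$, for the real and imaginary parts of this space. Then $M=O(d^{2n})$, and the selection depends only on the data, $\Omega$, $\Lambda$, and $d$.

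The update laws are
\begin{equation}
\dot{\hat W}_c=-\eta_c\Theta^{-1}\sum_{k=1}^Mw_k\,(\Psi^*\Lambda\hat\delta)(z_k),\qquad
\dot{\hat W}_a=-\eta_a(\hat W_a-\hat W_c),\qquad
\Theta\triangleq\sum_{k=1}^Mw_k\,(\Psi^*\Lambda\Psi)(z_k),\label{eq:law}
\end{equation}
with constant gains $\eta_a,\eta_c>0$. Both sums equal integrals over $\Omega$, so they are real by symmetry. Compared with \cite{KKD}, the least-squares gain is $\Theta^{-1}$, and the BE at the current state and the additional actor terms are not used. The counterpart of the rank assumption in \cite{KKD} is $\inf_t\lambda_{\min}(\Theta(t))>0$. If $\Lambda$ is diagonal, each critic uses only its own BE.

Let $E_d(U)$ be the minimizer of $\|\delta(U,W)\|_\Lambda$ over $W\in\Pd^N$. In terms of $\hat Z\triangleq(\hat V_a,\hat V_c)$, the laws \eqref{eq:law} read
\begin{equation}
\dot{\hat V}_a=-\eta_a(\hat V_a-\hat V_c),\qquad\dot{\hat V}_c=-\eta_c\bigl(\hat V_c-E_d(\hat V_a)\bigr).\label{eq:flow}
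\end{equation}

\begin{defn}\label{def:conv}
Let $Z^\circ\triangleq(V^\circ,V^\circ)$. The laws \eqref{eq:law} for the reference game are \emph{uniformly convergent} on $\Omega$ if there are $\varepsilon,K,\gamma>0$, $\theta\in(0,1)$, and $d_0$ with the following property. For all $d\ge d_0$, every solution with $\sup_{\Omega^+}|\hat Z(0)-Z^\circ|\le\varepsilon$ exists for all $t\ge0$ and satisfies
\begin{equation}
|\hat Z(t)-Z^\circ|_1\le Ke^{-\gamma t}|\hat Z(0)-Z^\circ|_1+K\theta^d.\label{eq:uniform}
\end{equation}
\end{defn}

\section{Stability analysis}

The dependence of the BEs on the actor is given by the identity
\begin{equation}
\delta_i(U,W)-\delta_i(V,W)=\sum_j\Bigl(\tfrac14G_{ij}\nabla(U_j+V_j)-\tfrac12G_j\nabla W_i\Bigr)\cdot\nabla(U_j-V_j).\label{eq:identity}
\end{equation}
At the reference solution, the coefficients in \eqref{eq:identity} are the \emph{interaction fields}
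\[
a_{ij}\triangleq\tfrac12\bigl(G_{ij}\nabla V_j^\circ-G_j\nabla V_i^\circ\bigr),
\]
which satisfy $a_{ii}=0$ and $a_{ij}(0)=0$. Define operators on $N$-tuples by
\[
(T\varphi)_i\triangleq F\cdot\nabla\varphi_i,\qquad(J\varphi)_i\triangleq\sum_ja_{ij}\cdot\nabla\varphi_j.
\]
Let $A_{ij}\triangleq a_{ij}'(0)$. Replacing $F$ and $a_{ij}$ by $Az$ and $A_{ij}z$ gives matrices $T^{(k)}$ and $J^{(k)}$ that act on tuples of homogeneous polynomials of degree $k$. The eigenvalues of $T^{(k)}$ are sums of $k$ eigenvalues of $A$, so $T^{(k)}$ is invertible. Let
\[
B^{(k)}\triangleq-(T^{(k)})^{-1}J^{(k)},\qquad
b(z)\triangleq-\left[\frac{\partial\rho(z)\cdot a_{ij}(z)}{\partial\rho(z)\cdot F(z)}\right]_{i,j=1}^N.
\]
By \eqref{eq:trap}, $b$ is defined near $\partial\Omega$. The conditions for convergence are the following.
\begin{itemize}
\item[(C1)] For every $k\ge2$, the eigenvalues of $B^{(k)}$ have real parts less than $1$.
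\item[(C2)] For every $z\in\partial\Omega$, the eigenvalues of $b(z)$ have real parts less than $1$.
\end{itemize}
Under (C2) there is a weighting such that
\begin{equation}
\Lambda(I-b)+(I-b)^*\Lambda>0\quad\text{on }\partial\Omega.\label{eq:weight}
\end{equation}
To obtain one, solve the Lyapunov equation with right-hand side $I$ near $\partial\Omega$, and interpolate to the identity matrix inside with a cutoff that depends on $\rho$. The required symmetry follows from $b(\bar z)=\overline{b(z)}$.

\subsection{Estimates independent of the degree}

A \emph{collar} is a set $\Sigma=\{-c<\rho<0\}$ with $c>0$ so small that $\partial\rho\cdot F\ne0$ on $\overline\Sigma$. The first lemma is the reason for using complex states.

\begin{lem}\label{lem:symbol}
Let $\varphi^k$ be $N$-tuples, each holomorphic near $\overline\Omega$, such that $|\varphi^k|_1$ is bounded and $\varphi^k\to0$ in $L^2(\Omega)$. For every collar $\Sigma$, $\nabla\varphi^k\to0$ uniformly on $\Omega\setminus\Sigma$, and
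\[
\|J\varphi^k+bT\varphi^k\|_{L^2(\Sigma)}\to0,\qquad|\varphi^k|_1\le C\|T\varphi^k\|_{L^2(\Sigma)}+o(1).
\]
\end{lem}
\begin{IEEEproof}
The first claim follows from the Cauchy estimates. Write $\partial_l=\partial/\partial z_l$ and $\rho_l=\partial_l\rho$, and let $Y=Y_{lm}\triangleq\rho_l\partial_m-\rho_m\partial_l$. This field is divergence free and $Y\rho=0$. Hence $\int_\Omega Yh=0$ for every smooth $h$. Take $h=\varphi\overline{Y\varphi}$, with $\varphi$ scalar and holomorphic. Since $Y$ annihilates the antiholomorphic functions $\overline{\partial_l\varphi}$, no second derivatives of $\varphi$ appear, and
\[
\int_\Omega|Y\varphi|^2=-\int_\Omega\varphi\Bigl((Y\bar\rho_l)\overline{\partial_m\varphi}-(Y\bar\rho_m)\overline{\partial_l\varphi}\Bigr)\le C\|\varphi\|_{L^2(\Omega)}|\varphi|_1.
\]
On $\Sigma$, let $\tau\,\partial\rho$ be the Hermitian projection of $\nabla\varphi$ onto the line spanned by $\partial\rho$. Lagrange's identity gives $\sum_{l<m}|Y_{lm}\varphi|^2=|\partial\rho|^2|\nabla\varphi-\tau\,\partial\rho|^2$. Consequently, $\nabla\varphi_j^k=\tau_j^k\,\partial\rho+o(1)$ in $L^2(\Sigma)$, and in the same space
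\[
(T\varphi^k)_j=(\partial\rho\cdot F)\tau_j^k+o(1),\qquad(J\varphi^k)_i=\sum_j(\partial\rho\cdot a_{ij})\tau_j^k+o(1).
\]
The remaining claims follow because $\partial\rho\cdot F$ is bounded away from zero on $\Sigma$.
\end{IEEEproof}

For an integer $s\ge0$, let $X^s=X^s(\Omega)$ be the closure of $\bigcup_d\Pd^N$ in the Sobolev space $H^s(\Omega;\C^N)$. Its elements are holomorphic and vanish at the origin with their gradients. By polynomial approximation, $X^s$ contains every such tuple that is holomorphic near $\overline\Omega$. On $X^1$ the equivalent norm $|\cdot|_1$ is used. The operators $T$ and $J$ are bounded from $X^{s+1}$ to $X^s$.

\begin{lem}\label{lem:T}
For every $s\ge0$, $T:X^{s+1}\to X^s$ is an isomorphism, so that $B\triangleq-T^{-1}J$ is bounded on $X^{s+1}$. If (C1) and (C2) hold, the spectrum of $B$ lies in $\{\re\lambda<1\}$.
\end{lem}
\begin{IEEEproof}
Let $L=T$ or, under (C1) and (C2), let $L=\lambda T+J$ with $\re\lambda\ge1$. If $L\varphi=0$ and $\varphi\ne0$, then the lowest-order homogeneous part of $\varphi$ lies in the kernel of $T^{(k)}$ or of $\lambda T^{(k)}+J^{(k)}$, respectively, for some $k\ge2$. These matrices are invertible, so $L$ is injective.

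Suppose that $L$ is not bounded below. Then there are polynomial tuples $\varphi^k$ of unit norm in $X^{s+1}$ with $L\varphi^k\to0$ in $H^s$. By injectivity they tend weakly to zero, and by Rellich's theorem $\varphi^k\to0$ in $H^s$. For a multi-index $\alpha$ with $|\alpha|=s$, let $\psi^k\triangleq\partial^\alpha\varphi^k$. The commutator of $L$ and $\partial^\alpha$ has order at most $s$, so $L\psi^k\to0$ in $L^2$. If $L=\lambda T+J$, select a collar on which $\lambda-b$ has a bounded inverse; by Lemma \ref{lem:symbol}, $(\lambda-b)T\psi^k\to0$ there. In both cases $T\psi^k\to0$ in $L^2(\Sigma)$, and Lemma \ref{lem:symbol} gives $|\psi^k|_1\to0$. Hence $\varphi^k\to0$ in $H^{s+1}$, which is a contradiction.

It remains to show that the range of $T$ is dense. The maps $\Phi_t$, $t\ge0$, are holomorphic self-maps of the bounded connected set $\Omega^+$, and they tend to zero near the origin. By Vitali's theorem they tend to zero uniformly on compact subsets of $\Omega^+$, and the convergence is exponential because $A$ is Hurwitz. For $h\in\Pd^N$, the tuple $\varphi\triangleq-\int_0^\infty h\circ\Phi_t\,dt$ is therefore holomorphic on $\Omega^+$, belongs to $X^{s+1}$, and satisfies $T\varphi=h$.

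Finally, under (C1) and (C2), $\lambda-B=T^{-1}(\lambda T+J)$ is bounded below for $\re\lambda\ge1$. A spectral point with maximal real part lies on the boundary of the spectrum and is thus an approximate eigenvalue. Its real part must be less than $1$.
\end{IEEEproof}

For $h\in L^2(\Omega;\C^N)$, let $S_dh$ be the minimizer of $\|T\varphi-h\|_\Lambda$ over $\varphi\in\Pd^N$, and let $B_d\triangleq-S_dJ=S_dTB$. By Lemma \ref{lem:T}, $\|T\cdot\|_\Lambda$ is an equivalent norm on $X^1$, and $S_dT$ is the orthogonal projection onto $\Pd^N$ for this norm. Hence, for every weighting,
\begin{equation}
\sup_d\|S_d\|_{L^2\to X^1}<\infty,\qquad\sup_d\|B_d\|_{X^1\to X^1}<\infty,\qquad B_d\to B\ \text{ strongly on }X^1.\label{eq:strong}
\end{equation}

\begin{lem}\label{lem:resolvent}
If (C1), (C2), and \eqref{eq:weight} hold, then $|\varphi|_1\le C|(\lambda-B_d)\varphi|_1$ for all sufficiently large $d$, all $\varphi\in\Pd^N$, and all $\lambda$ with $\re\lambda\ge1$.
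\end{lem}
\begin{IEEEproof}
Otherwise, along a sequence $d\to\infty$, there are $\varphi^d\in\Pd^N$ and $\lambda_d$ such that $|\varphi^d|_1=1$, $\re\lambda_d\ge1$, and $(\lambda_d-B_d)\varphi^d\to0$. By \eqref{eq:strong} the numbers $\lambda_d$ are bounded. Pass to a subsequence with $\lambda_d\to\lambda$ and $\varphi^d\to\varphi$ weakly in $X^1$. The normal equations for $S_d$ give, uniformly over $\psi\in\Pd^N$,
\begin{equation}
\langle(\lambda T+J)\varphi^d,T\psi\rangle_\Lambda=\langle T(\lambda-B_d)\varphi^d,T\psi\rangle_\Lambda=o(1)|\psi|_1.\label{eq:normal}
\end{equation}
Thus $(\lambda T+J)\varphi\in X^0$ is orthogonal to a dense subspace of $X^0$. It vanishes, and $\varphi=0$ by Lemma \ref{lem:T}. Therefore $\varphi^d\to0$ in $L^2$, and Lemma \ref{lem:symbol} applies. By \eqref{eq:weight}, the Hermitian part of $\Lambda(\lambda-b)$ is at least $c_1I$ on some collar $\Sigma$, with $c_1>0$. Taking $\psi=\varphi^d$ in \eqref{eq:normal} gives $c_1\|T\varphi^d\|^2_{L^2(\Sigma)}\le o(1)$. Hence $|\varphi^d|_1\to0$, which is a contradiction.
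\end{IEEEproof}

The next lemma linearizes the least-squares critic. It does not require (C1), (C2), or \eqref{eq:weight}.

\begin{lem}\label{lem:critic}
For every weighting there are $\beta_0,\underline c,C>0$ with the following property. Let $\beta\le\beta_0$, and consider a game whose data differ from the reference data by at most $\beta$ on $\Omega$. Let $U\in\Pd^N$ and $V,W\in X^1$ be within $\beta$ of $V^\circ$ in $|\cdot|_{1,\infty}$, and let $\delta(V,W)=0$. Then $\Theta\ge\underline cI$ at the actor $U$, and for all $V^d,W^d\in\Pd^N$,
\[
|E_d(U)-W^d-B_d(U-V^d)|_1\le C\bigl(\beta|U-V^d|_1+|V-V^d|_1+|W-W^d|_1\bigr).
\]
\end{lem}
\begin{IEEEproof}
Let $T_U\triangleq F_U\cdot\nabla$. Then $\|T_U-T\|_{X^1\to L^2}\le C\beta$. For small $\beta_0$, Lemma \ref{lem:T} gives $\|T_U\varphi\|_\Lambda^2\ge\underline c|\varphi|_1^2$. Since the basis is orthonormal, this implies $\Theta\ge\underline cI$.

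With $T_U$ restricted to $\Pd^N$, the least-squares solution operator is $S_d^U\triangleq(T_U^*T_U)^{-1}T_U^*$. The lower bound just obtained gives $\|S_d^U-S_d\|\le C\beta$. Because $\delta$ is affine in the critic, $E_d(U)=W^d-S_d^U\delta(U,W^d)$. By \eqref{eq:identity} and $\delta(V,W)=0$,
\[
\delta(U,W^d)=\delta(U,W)-\delta(V,W)+T_U(W^d-W)=J(U-V)+h,
\]
where $\|h\|_{L^2}\le C(\beta|U-V|_1+|W-W^d|_1)$. Substituting this expression, and replacing $S_d^U$ by $S_d$ and $V$ by $V^d$, proves the estimate.
\end{IEEEproof}

\subsection{Convergence}

For a number or an operator $\lambda$, let
\[
\A(\lambda)\triangleq\begin{bmatrix}-\eta_a&\eta_a\\ \eta_c\lambda&-\eta_c\end{bmatrix}.
\]
For $\lambda\in\C$, the eigenvalues $\mu$ of $\A(\lambda)$ are the roots of
\begin{equation}
(1+\mu/\eta_a)(1+\mu/\eta_c)=\lambda.\label{eq:roots}
\end{equation}

\begin{thm}\label{thm:suff}
Let $\Omega$ be a trapping domain for which (C1) and (C2) hold, let $\Lambda$ satisfy \eqref{eq:weight}, and let $\eta_c/\eta_a$ be sufficiently large. Then there are $\varepsilon,K,\gamma,\underline c>0$, $\theta\in(0,1)$, and $d_0$ such that the following holds for every game whose data are holomorphic on $\Omega^+$ and within $\varepsilon$ of the reference data there.

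The HJ equations of the game have a real solution $V^\star$, holomorphic near $\overline\Omega$, that generates a feedback-Nash equilibrium on $D$. For the reference game, $V^\star=V^\circ$. Let $Z^\star\triangleq(V^\star,V^\star)$. If $d\ge d_0$ and $\sup_{\Omega^+}|\hat Z(0)-Z^\circ|\le\varepsilon$, then the solution of \eqref{eq:law} exists for all $t\ge0$, and
\begin{enumerate}
\item $\Theta(t)\ge\underline cI$;
\item $|\hat Z(t)-Z^\star|_{1,\infty}\le K(e^{-\gamma t}+\theta^d)$;
\item $|\hat Z(t)-Z^\star|_1\le Ke^{-\gamma t}|\hat Z(0)-Z^\star|_1+K\theta^d$;
\item under the controls $\hat u_i$, every trajectory of \eqref{eq:plant} that starts in $D$ remains in $D$ and tends to the origin exponentially.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By continuity, (C2) also holds for $\Omega'\triangleq\Omega_c$ with some $c\in(0,c_0)$, and (C1) does not involve the domain. Let $s=n+1$ and $X\triangleq X^{s+1}(\Omega')$. The constants $C$ below do not depend on $\varepsilon$, $d$, or the perturbed game.

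\emph{Step 1: Linear decay.} Regard $B_d$ as an operator on $\Pd^N$. By Lemma \ref{lem:resolvent}, \eqref{eq:strong}, and the Neumann series, there are $R,\gamma_0>0$ such that, for all large $d$, the spectrum of $B_d$ lies in the interior of
\[
\mathcal S\triangleq\{|\lambda|\le R,\ \re\lambda\le1-\gamma_0\}
\]
and the resolvents are uniformly bounded on $\partial\mathcal S$. By Lemma \ref{lem:T} applied to $\Omega'$, the same can be arranged for $B$ on $X$. If $\lambda\in\mathcal S$ and \eqref{eq:roots} has a root with $\re\mu\ge0$, then $|\mu|\le R\eta_a$, and hence $\re\lambda\ge1-R^2\eta_a/\eta_c$. This is impossible when $\eta_c/\eta_a>R^2/\gamma_0$. For such gains, the formula
\[
e^{t\A(B_d)}=\frac1{2\pi\ii}\oint_{\partial\mathcal S}e^{t\A(\lambda)}\otimes(\lambda-B_d)^{-1}d\lambda
\]
and its analogue for $B$ give $\gamma>0$ such that
\begin{equation}
\|e^{t\A(B_d)}\|\le Ce^{-2\gamma t}\ \text{ in the norm }|\cdot|_1,\qquad\|e^{t\A(B)}\|\le Ce^{-2\gamma t}\ \text{ on }X\times X.\label{eq:decay}
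\end{equation}

\emph{Step 2: Learning with an exact critic.} Since $s>n$, $H^s(\Omega')$ is an algebra of bounded functions. Hence $T_V:X\to X^s(\Omega')$ and $r_V\in X^s(\Omega')$ are continuous polynomial functions of $V\in X$ and of the data, the latter measured in the supremum norm on $\Omega^+$. By Lemma \ref{lem:T}, the exact critic $E(V)\triangleq-T_V^{-1}r_V\in X$ is defined and analytic in $V$ and the data near their reference values. At these values $E(V^\circ)=V^\circ$, and differentiation of $\delta(V,E(V))=0$ gives $E'(V^\circ)=B$.

Since $I-B$ is invertible, the implicit function theorem gives a locally unique fixed point $V^\star$ of $E$, with $\|V^\star-V^\circ\|_X\le C\varepsilon$. It solves \eqref{eq:HJ}, and it is real by uniqueness.

Let $Z=(V_a,V_c)$ solve \eqref{eq:flow} in $X\times X$ with $E$ in place of $E_d$, and with $Z(0)=\hat Z(0)$. The difference $\xi\triangleq Z-Z^\star$ satisfies $\|\xi(0)\|_X\le C\varepsilon$ and $\|\dot\xi-\A(B)\xi\|_X\le C(\varepsilon+\|\xi\|_X)\|\xi\|_X$ while it is small. For small $\varepsilon$, \eqref{eq:decay} and Gronwall's inequality show that $Z$ exists for all time and
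\begin{equation}
\|Z(t)-Z^\star\|_X\le C\varepsilon e^{-\gamma t}.\label{eq:ideal}
\end{equation}

\emph{Step 3: Comparison.} The tuples $V_a$, $V_c$, and $E(V_a)$ are bounded on $\Omega'$, uniformly in time. By \eqref{eq:approx}, they differ from their projections by at most $C\theta^d$ in $|\cdot|_{1,\infty}$. Let $e=(e_a,e_c)\triangleq\hat Z-\Pi_dZ$. Then $e(0)=0$ and
\[
\dot e=\A(B_d)e+\bigl(0,\ \eta_c[E_d(\hat V_a)-\Pi_dE(V_a)-B_de_a]\bigr).
\]
Take $d_0$ large, depending on $\varepsilon$. As long as $|e|_{1,\infty}\le\varepsilon$, Lemma \ref{lem:critic} applies with $U=\hat V_a$, $V=V_a$, $W=E(V_a)$, $V^d=\Pi_dV$, $W^d=\Pi_dW$, and $\beta=C\varepsilon$. Together with \eqref{eq:decay}, it gives
\[
|e(t)|_1\le C\int_0^te^{-2\gamma(t-t')}\bigl(\varepsilon|e(t')|_1+\theta^d\bigr)dt'.
\]
If $C\varepsilon\le\gamma$, then $|e(t)|_1\le C\theta^d$. By \eqref{eq:inverse}, $|e(t)|_{1,\infty}\le Cd^n\theta^d$, which is less than $\varepsilon/2$ for $d\ge d_0$. The bound $|e|_{1,\infty}\le\varepsilon$ therefore persists, and the solution exists for all time. Claim 1 follows from Lemma \ref{lem:critic}. Claim 2 follows from \eqref{eq:ideal} after $\theta$ is slightly increased. Moreover, $|\hat V_a(t)-V^\circ|_{1,\infty}\le C\varepsilon$ for all $t$.

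This last bound allows Lemma \ref{lem:critic} to be applied for all time with $V=W=V^\star$. The difference $\hat Z-\Pi_dZ^\star$ then satisfies the same integral inequality with the additional term $Ce^{-2\gamma t}|\hat Z(0)-\Pi_dZ^\star|_1$. Gronwall's inequality and \eqref{eq:approx} give Claim 3.

\emph{Step 4: The state.} The field $F_{\hat V_a(t)}-F$ is bounded by $C\varepsilon$ on $\overline\Omega$ and vanishes at the origin. By the Cauchy estimates it is bounded by $C\varepsilon|z|$. For small $\varepsilon$, \eqref{eq:trap} holds for $F_{\hat V_a(t)}$, so $D$ is forward invariant. Select $t_2$ such that $|\Phi_{t_2}(z)|\le|z|/4$ on $\overline\Omega$. For small $\varepsilon$, Gronwall's inequality gives $|x(t+t_2)|\le|x(t)|/2$, which proves Claim 4. The same argument applies to $F_{V^\star}$. Hence $V^\star$ generates a feedback-Nash equilibrium on $D$.
\end{IEEEproof}

\begin{thm}\label{thm:iff}
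Let $V^\circ$ be an analytic stabilizing solution of \eqref{eq:HJ} with a trapping domain $\Omega$. There exist a weighting and positive gains for which the laws \eqref{eq:law} are uniformly convergent on $\Omega$ if and only if (C1) and (C2) hold.
\end{thm}
\begin{IEEEproof}
Sufficiency is contained in Theorem \ref{thm:suff}. Assume uniform convergence for some weighting and gains.

\emph{Step 1: The spectrum of $B$.} By the Bernstein-Walsh-Siciak theorem on $\{\rho\le c_0\}$, there are real $V^d\in\Pd^N$ that converge to $V^\circ$ on $\Omega^+$ uniformly and at a geometric rate. Fix a pair $\psi$ of real tuples in $\bigcup_d\Pd^N$, let $\varepsilon_d\triangleq d^{-n-1}$, and start \eqref{eq:law} from $(V^d,V^d)+\varepsilon_d\psi$. This initial condition is allowed for large $d$. Let $e\triangleq\hat Z-(V^d,V^d)$.

By \eqref{eq:uniform}, $|e(t)|_1\le C\varepsilon_d$ for all $t$, and by \eqref{eq:inverse}, $|e(t)|_{1,\infty}\le C/d$. Lemma \ref{lem:critic}, with $V=W=V^\circ$ and $\beta=C/d$, gives $|\dot e-\A(B_d)e|_1=o(\varepsilon_d)$ uniformly in time. By \eqref{eq:strong}, $e(t)/\varepsilon_d\to e^{t\A(B)}\psi$ for each fixed $t$. Dividing \eqref{eq:uniform} by $\varepsilon_d$ and passing to the limit yields
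\[
|e^{t\A(B)}\psi|_1\le Ke^{-\gamma t}|\psi|_1.
\]
By complexification and density, $\A(B)$ is exponentially stable on $X^1\times X^1$.

Let $\re\lambda\ge1$. Since $\re\sqrt\zeta\ge\sqrt{\re\zeta}$ for $\re\zeta\ge0$, the root
\[
\mu=-\tfrac12(\eta_a+\eta_c)+\sqrt{\tfrac14(\eta_a+\eta_c)^2+\eta_a\eta_c(\lambda-1)}
\]
of \eqref{eq:roots} has $\re\mu\ge0$. Hence $\mu-\A(B)$ is invertible, and so is its Schur complement $\eta_a\eta_c(\lambda-B)/(\mu+\eta_a)$. Therefore $\lambda T+J:X^1\to X^0$ is an isomorphism whenever $\re\lambda\ge1$.

\emph{Step 2: Condition (C1).} The Taylor polynomial of degree $k$ of $(\lambda T+J)\varphi$ depends only on that of $\varphi$. The induced map on $\mathcal P_k^N$ is surjective, hence invertible. It is block triangular with diagonal blocks $\lambda T^{(j)}+J^{(j)}$, $2\le j\le k$. Thus $\lambda$ is not an eigenvalue of $B^{(k)}$.

\emph{Step 3: Condition (C2).} Suppose that $b(z_0)v=\lambda v$ with $z_0\in\partial\Omega$, $|v|=1$, and $\re\lambda\ge1$. Every boundary point of a smoothly bounded strictly pseudoconvex domain has a peak function \cite[Chapter VI]{Range}: there is $h$, holomorphic near $\overline\Omega$, with $h(z_0)=1$ and $|h|<1$ elsewhere on $\overline\Omega$. By Hopf's lemma applied to $|h|^2$, $\nabla h(z_0)$ is a positive multiple of $\partial\rho(z_0)$. Let $\ell$ be a linear function with $\ell(z_0)=1$, and let $\varphi^k\triangleq\ell^2h^kv\in X^1$. Then
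\[
\nabla\varphi_j^k=kh^{k-1}\bigl(\ell^2\nabla h+O(1/k)\bigr)v_j,
\]
and the probability measures on $\Omega$ with densities proportional to $|h|^{2k-2}$ converge to the point mass at $z_0$. Consequently,
\[
\frac{\|(\lambda T+J)\varphi^k\|_{L^2(\Omega)}}{|\varphi^k|_1}\to\frac{|\partial\rho(z_0)\cdot F(z_0)|}{|\partial\rho(z_0)|}\,|(\lambda-b(z_0))v|=0,
\]
which contradicts Step 1.
\end{IEEEproof}

\begin{rem}
For $N=2$, Theorem \ref{thm:iff} remains true if only diagonal weightings are allowed. The matrix $\diag(t,1/t)$ satisfies \eqref{eq:weight} at a point exactly when $|tb_{12}+\bar b_{21}/t|<2$. The infimum of the left side over $t>0$ is $2|\re\sqrt{b_{12}b_{21}}|$, which is less than $2$ under (C2). Since \eqref{eq:weight} is open and convex in $\Lambda$, pointwise choices can be combined by a partition of unity and then symmetrized. For $N\ge3$, the weighting constructed from the Lyapunov equation may couple the critics.
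\end{rem}

\section{Verification and role of the conditions}\label{sec:app}

\subsection{Weakly coupled games}

\begin{cor}\label{cor:weak}
Suppose that all the interaction fields of the reference solution vanish. Then every compact subset of its region of attraction lies in a trapping domain on which Theorem \ref{thm:suff} applies with $\Lambda=I$.
\end{cor}
\begin{IEEEproof}
Proposition \ref{prop:domain} provides the domain, and $B^{(k)}=0$ and $b=0$.
\end{IEEEproof}

The interaction fields vanish for a single player, for players with a common cost and a common value function, and for players who optimize separate subsystems. Corollary \ref{cor:weak} covers the analytic games that are sufficiently close to any of these, provided the reference value functions are analytic.

The fields also vanish if $f'(0)$ is Hurwitz, $q_i=0$, and $V^\circ=0$. Hence, for any analytic plant with $f'(0)$ Hurwitz and any compact subset of its region of attraction, the game with analytic state costs $\kappa q_i$ has an analytic equilibrium on a neighborhood of that set for all small $\kappa>0$. The laws \eqref{eq:law} learn it from zero initial weights. In this case nothing is assumed about a value function or about the learning trajectory.

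\subsection{Strongly coupled games with shared actuation}

\begin{cor}\label{cor:shared}
Let $N$ and $n$ be arbitrary. Suppose that $g_i(0)=I$, $R_{ii}=I$, and $R_{ij}=0$ for $j\ne i$. Suppose that $A_0\triangleq f'(0)$ satisfies $A_0+A_0^T\le0$, and that $q_i=x^TQ_ix+O(|x|^3)$ with $Q_i>0$. Then the coupled Riccati equations
\begin{equation}
(A_0-P)^TP_i+P_i(A_0-P)+Q_i+P_i^2=0,\qquad P\triangleq\sum_jP_j,\label{eq:riccati}
\end{equation}
have a positive definite solution. On every sufficiently small complex ball about the origin, the conclusions of Theorem \ref{thm:suff} hold with a diagonal weighting, a large ratio $\eta_c/\eta_a$, and $\hat V_{ai}(0)=\hat V_{ci}(0)=x^TP_ix$.
\end{cor}
\begin{IEEEproof}
The proof rests on the following bound. Let $E_1,\dots,E_N$ be positive definite matrices, and let $H+H^*\ge2\sum_iE_i^2$. Then
\begin{equation}
\bigl\|\,[\mathbf 1_{\{i\ne j\}}E_iH^{-1}E_j]_{i,j}\,\bigr\|\le1-1/N.\label{eq:offdiag}
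\end{equation}
Indeed, the full block matrix $Y\triangleq[E_iH^{-1}E_j]_{i,j}$ satisfies $Y^*Y\le\frac12(Y+Y^*)$, so $Y_0\triangleq Y-\frac12I$ has norm at most $\frac12$. As in \cite{BCD}, the off-diagonal part of $Y$ equals $\frac1N\sum_{m=1}^{N-1}(Y_0-\Xi^mY_0\Xi^{-m})$, where $\Xi\triangleq\diag(e^{2\pi\ii j/N}I)$. This proves \eqref{eq:offdiag}.

Take as the reference the LQ game with matrices $A_0,Q_i$, and suppose that $V_i^\circ=x^TP_ix$ comes from a positive definite solution of \eqref{eq:riccati}. Then $F=(A_0-P)z$ and $a_{ij}=-P_iz$ for $j\ne i$. The unit ball, with $\rho=|z|^2-1$, is a trapping domain.

On homogeneous polynomials of degree $k$, use the Fischer inner product, for which the monomials are orthogonal and $\|z^\alpha\|^2=\alpha!$. Multiplication by $z_l$ is adjoint to $\partial_l$. Hence, for a real matrix $M$, the operator $\mathcal D_M\triangleq(Mz)\cdot\nabla$ has adjoint $\mathcal D_{M^T}$, and it is positive (semi)definite if $M$ is. Let $H=\mathcal D_{P-A_0}$ and $E_i=\mathcal D_{P_i}^{1/2}$. Then
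\[
B^{(k)}=-\diag(H^{-1}E_i)\,[\mathbf 1_{\{i\ne j\}}E_i]_{i,j}.
\]
Exchanging the two factors preserves the eigenvalues and gives, up to sign, the matrix in \eqref{eq:offdiag}. Thus (C1) holds.

For $|z|=1$, apply \eqref{eq:offdiag} to the scalars $H=z^*(P-A_0)z$ and $E_i=(z^*P_iz)^{1/2}$. With $\Lambda=\diag(1/z^*P_iz)$ on the sphere, it gives $\|\Lambda^{1/2}b\Lambda^{-1/2}\|\le1-1/N$. This implies (C2) and \eqref{eq:weight}.

To solve \eqref{eq:riccati}, join $(A_0,Q_i)$ by a segment to $(0,I)$, where $P_i=(2N-1)^{-1/2}I$ is a solution. The set of points of the segment with a positive definite solution is open, because the Jacobian $T^{(2)}+J^{(2)}$ is invertible by (C1). It is also closed. Summing the traces in \eqref{eq:riccati} and using $\sum_i\tr P_i^2\le\tr P^2$ gives $\tr P^2\le\sum_i\tr Q_i$, so the solutions are bounded. A limit cannot be singular, since $P_iv=0$ implies $v^TQ_iv=0$. Hence the set is the whole segment.

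Finally, the substitution $V(z)\mapsto r^{-2}V(rz)$ transforms the nonlinear game on the ball of radius $r$ into a game on the unit ball with data $(f(rz)/r,\ q_i(rz)/r^2,\ G_{ij}(rz))$. It also preserves the form of \eqref{eq:flow}. These data tend to the LQ data uniformly on $\Omega^+$ as $r\to0$, so Theorem \ref{thm:suff} applies.
\end{IEEEproof}

\subsection{Larger bases and real norms}

For an LQ game with quadratic $V^\circ$, the operators $T$ and $J$ preserve $\Pd^N$. The linearized least-squares problem then has zero residual. Hence $Z^\circ$ is a rest point of \eqref{eq:law}, and the Jacobian there is $\A(B)$ restricted to $\Pd^N\times\Pd^N$. This remains true for any other extrapolation points, real or in conjugate pairs of equal mass, for which $\Theta$ is invertible at $V^\circ$.

\begin{example}\label{ex:threshold}
Let $\dot x_1=u_1$ and $\dot x_2=u_2$. For $\kappa>0$ and an integer $\ell\ge1$, let
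\[
r_1=x_1^2+2\kappa\ell^2x_2^2+u_1^2,\qquad r_2=2\kappa x_1^2+\ell^4x_2^2+u_2^2.
\]
Then $V^\circ=(x_1^2+\kappa x_2^2,\ \kappa x_1^2+\ell^2x_2^2)$ solves \eqref{eq:HJ}, with $F=(-x_1,-\ell^2x_2)$, $a_{12}=(0,-\kappa x_2)$, and $a_{21}=(-\kappa x_1,0)$. On tuples proportional to $z_1^{\alpha_1}z_2^{\alpha_2}$, the eigenvalues of $B$ are
\[
\pm\frac{\kappa\sqrt{\alpha_1\alpha_2}}{\alpha_1+\ell^2\alpha_2}.
\]
On the unit sphere, the eigenvalues of $b(z)$ are given by the same formula with $\alpha_l=|z_l|^2$. By Theorem \ref{thm:iff}, uniform convergence on the unit ball is achievable if and only if $\kappa<2\ell$.

For $\kappa=3\ell$, the eigenvalues in degree $k$ are real and have modulus at most $3\sqrt k/\ell$, whereas $z_1^{\ell^2}z_2$ gives the eigenvalue $3/2$. The equilibrium is therefore locally exponentially stable under \eqref{eq:law} for $2\le d<\ell^2/9$ and unstable for $d>\ell^2$. This holds for all gains and all points with $\Theta$ invertible, although the basis represents $V^\circ$ exactly. Thus convergence with bases up to any fixed degree does not imply convergence with larger ones.
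\end{example}

The last result shows that a real version of Definition \ref{def:conv} fails even for arbitrarily weak coupling. It applies to Example \ref{ex:threshold} for every $\kappa>0$. The mechanism is a loss of derivatives, related to the instabilities in \cite{BressanShen,BressanWang}.

\begin{prop}\label{prop:real}
Consider an LQ game with a stabilizing quadratic solution, and suppose that some $A_{ij}$ is not a scalar multiple of $A$. Let $D_0\triangleq\{x\in\R^n:x^TP_0x<1\}$, where $P_0>0$ and $A^TP_0+P_0A<0$. Then, for all positive gains, the operators $e^{t\A(B)}$ on $\Pd^N\times\Pd^N$ are not bounded uniformly in $t\ge0$ and $d$ in the norm $|\varphi|_{D_0}\triangleq\|\nabla\varphi\|_{L^2(D_0)}$.
\end{prop}
\begin{IEEEproof}
Suppose that they are bounded. Then $\|(\mu-\A(B))^{-1}\|\le C/\re\mu$ for $\re\mu>0$. With $\lambda$ as in \eqref{eq:roots}, the upper left block of this resolvent is $(\mu+\eta_c)(\lambda-B)^{-1}/(\eta_a\eta_c)$. For large $|\lambda|$ with $\re\lambda\ge0$, there is a root $\mu=\sqrt{\eta_a\eta_c\lambda}+O(1)$. For such $\lambda$ and all $\varphi\in\bigcup_d\Pd^N$, it follows that
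\begin{equation}
|\lambda|\,|\varphi|_{D_0}\le C|(\lambda-B)\varphi|_{D_0}.\label{eq:realres}
\end{equation}
Since $B\varphi(x)=\int_0^\infty(J\varphi)(e^{tA}x)\,dt$, both sides are continuous in the $C^2(\overline{D_0})$ norm of $\varphi$. Hence \eqref{eq:realres} extends to smooth tuples that vanish near the origin.

Since $A^{-1}A_{ij}$ is not scalar, there is $x_0\in D_0\setminus\{0\}$ at which $A_{ij}x_0$ is not parallel to $Ax_0$. Every nonzero orbit of $\dot x=Ax$ crosses $\partial D_0$ once, transversally. Thus there is a smooth real function $\phi$ on $\R^n\setminus\{0\}$, constant on orbits, such that the matrix $m(x)\triangleq[A_{ij}x\cdot\nabla\phi(x)]_{i,j}$ is nonzero at $x_0$. Remove from $D_0$ a smaller closed concentric ellipsoid that excludes $x_0$. Let $\mathcal U$ be the part of the remainder that is swept by the orbits through a small ball about $x_0$. The ball is taken so small that $|\nabla\phi|$ is bounded above and below on $\mathcal U$.

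For $\chi\in C_c^\infty(\mathcal U;\C^N)$,
\[
B(\chi e^{\pm\ii k\phi})=e^{\pm\ii k\phi}(\pm\ii k\,\mathcal K\chi+B\chi),\qquad\mathcal K\chi(x)\triangleq\int_0^\infty(m\chi)(e^{tA}x)\,dt,
\]
and $\mathcal K\chi$ vanishes on $D_0\setminus\mathcal U$. Insert this in \eqref{eq:realres} with $\lambda=k\zeta$, where $\re\zeta\ge0$ and $\zeta\ne0$. Divide by $k^2$ and let $k\to\infty$. Using both signs, and writing $w=\pm\ii/\zeta$, gives
\[
\|\chi\|_{L^2(\mathcal U)}\le C\|(I-w\mathcal K)\chi\|_{L^2(\mathcal U)}\quad\text{for all }w\in\C.
\]
Orbits spend a bounded time in $\mathcal U$, so $\mathcal K$ is a Volterra operator on $L^2(\mathcal U)$, with $\|\mathcal K^l\|\le C^l/l!$. Therefore $(I-w\mathcal K)^{-1}$ is an entire and bounded function of $w$. By Liouville's theorem, $\mathcal K=0$. Since $T\mathcal K\chi=-m\chi$, this contradicts $m(x_0)\ne0$.
\end{IEEEproof}

\begin{rem}
Proposition \ref{prop:real} concerns the norm in which errors are measured. It does not exclude convergence, in a weaker sense, of methods that use only real points.
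\end{rem}

\section{Conclusion}

BE extrapolation to complex states is developed for $N$-player games with analytic data. On a given trapping domain, local exponential convergence that is uniform in the polynomial degree is characterized by two eigenvalue conditions. When they hold, the basis and the points are selected in advance, the rank condition is guaranteed, the state is regulated exponentially, and the ultimate policy error decays exponentially in the degree.

The results require a known analytic model and initial weights near the reference solution, although the size of that neighborhood does not depend on the degree. The necessity statement refers to the update laws \eqref{eq:law} and to the selected domain. The constants come from compactness arguments and are not computed, and the bound on the number of points grows exponentially with the state dimension. Finding the trapping domain that makes (C2) least restrictive, and treating equilibria that violate (C1), remain open.

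\end{document}
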